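# On Representing Kernels by Biimplications: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moser (2006b) showed that a kernel with values in the unit interval and ones on its diagonal is an infimum of fuzzy biimplications. This paper derives that theorem, with the same t-norm and the same membership functions, by inserting one triple of weights into the definition of a kernel. The argument uses no determinant, no feature space, no transitivity theorem and no representation theorem for fuzzy relations. The companion result, that the Łukasiewicz and Product biimplications generate kernels, is also proved without determinants.

**Keywords:** kernel, triangular norm, biimplication, fuzzy equivalence relation, representation theorem

## 1. Motivation

Kernels and fuzzy equivalence relations are two models of similarity. The first is defined by the positivity of a quadratic form, the second by a many-valued transitivity law. The main theorem of Moser (2006b, Theorem 9) connects them. For every kernel $k:\mathcal X\times\mathcal X\to[0,1]$ with unit diagonal, it provides a t-norm $T$ and membership functions $\mu_i:\mathcal X\to[0,1]$ such that

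$$k(x,y)=\inf_{i\in I}\overleftrightarrow T(\mu_i(x),\mu_i(y)).\tag{1}$$

The original proof has two stages. First, an analysis of $3\times3$ determinants shows that $k$ is transitive for a t-norm called $T_{\cos}$, a result of Moser (2006a). Second, transitivity is converted into (1) by residuation, as in the representation theorem of Valverde (1985). The first stage amounts to the triangle inequality for angles. For a short determinantal proof of that inequality and its history, see Gustafson and Rao (1997) and Castano et al. (2014).

Both stages can be bypassed. Transitivity bounds $k(x,y)$ from below, whereas (1) asks for an upper bound that is attained. Once the biimplication of $T_{\cos}$ is written out, this upper bound follows directly from the definition of a kernel. The bound itself is known: see Castano et al. (2014, proof of Proposition 1) and Schubert (2021, Equation 13). It even occurs as the root $c_2$ in Moser (2006b, Appendix A.1), where it is set aside in favor of the other root. Our contribution is the shorter proof that results from recognizing this bound as the biimplication.

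Section 2 fixes the notation and computes the biimplications. Section 3 proves the representation theorem and compares the proof with the earlier routes. Section 4 treats the construction of kernels from biimplications. The appendix records two slips in the original proofs.

## 2. Prerequisites

### 2.1 Kernels

**Definition 1** *A kernel on a non-empty set $\mathcal X$ is a symmetric function $k:\mathcal X\times\mathcal X\to\mathbb R$ such that*

$$\sum_{i,j=1}^n w_iw_j\,k(x_i,x_j)\ge0\tag{2}$$

*for all finite lists of points $x_i\in\mathcal X$, not necessarily distinct, and weights $w_i\in\mathbb R$.*

### 2.2 Triangular Norms and Their Biimplications

For background on the following notions see, for example, Klement et al. (2000).

**Definition 2** *A t-norm is a commutative, associative, non-decreasing binary operation $T$ on $[0,1]$ with neutral element $1$. The residuum and the biimplication of a left-continuous t-norm are*

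$$\overrightarrow T(a,b)=\sup\{c\in[0,1]: T(a,c)\le b\},\qquad \overleftrightarrow T(a,b)=\min\{\overrightarrow T(a,b),\overrightarrow T(b,a)\}.$$

The Łukasiewicz t-norm $T_L(a,b)=\max(a+b-1,0)$ has residuum $\min(1-a+b,1)$. The Product $T_P(a,b)=ab$ has residuum $b/a$ for $a>b$ and $1$ otherwise. Hence

$$\overleftrightarrow T_L(a,b)=1-|a-b|,\qquad \overleftrightarrow T_P(a,b)=\frac{\min(a,b)}{\max(a,b)},\tag{3}$$

where $0/0$ is read as $1$. The corresponding computation for $T_{\cos}$ is also standard, and we include it for completeness.

**Lemma 3** *The operation $T_{\cos}(a,b)=\max\{ab-\sqrt{1-a^2}\sqrt{1-b^2},0\}$ is a continuous t-norm, and*

$$\overleftrightarrow T_{\cos}(a,b)=ab+\sqrt{1-a^2}\sqrt{1-b^2}.\tag{4}$$

**Proof.** Take all angles in $[0,\pi/2]$. We have $T_{\cos}(\cos\alpha,\cos\gamma)=\cos\min(\alpha+\gamma,\pi/2)$, so continuity and the t-norm axioms are inherited from truncated addition. This value is at most $\cos\beta$ exactly when $\gamma\ge\beta-\alpha$. Thus $\overrightarrow T_{\cos}(\cos\alpha,\cos\beta)=\cos\max(\beta-\alpha,0)$, and the biimplication is $\cos(\alpha-\beta)$, which is (4). ■

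## 3. Representing Kernels by Biimplications

The following statement is Theorem 9 of Moser (2006b), with the t-norm and the membership functions made explicit.

**Theorem 4** *Let $k:\mathcal X\times\mathcal X\to[0,1]$ be a kernel with $k(x,x)=1$ for all $x\in\mathcal X$. Then (1) holds with $T=T_{\cos}$, $I=\mathcal X$ and $\mu_z=k(\cdot,z)$, and the infimum is attained:*

$$k(x,y)=\min_{z\in\mathcal X}\overleftrightarrow T_{\cos}\big(k(x,z),k(y,z)\big)\qquad\text{for all }x,y\in\mathcal X.$$

**Proof.** Fix $x,y,z$ and write $a=k(x,z)$, $b=k(y,z)$, $c=k(x,y)$. Take any $p>\sqrt{1-b^2}$ and $q>\sqrt{1-a^2}$. With the weights $p,\,-q,\,qb-pa$ at the points $x,y,z$, inequality (2) gives

$$\begin{aligned}
0&\le p^2+q^2-2pqc-(pa-qb)^2\\
&=p^2(1-a^2)+q^2(1-b^2)+2pq(ab-c)\\
&\le 2pq\,(pq+ab-c).
\end{aligned}\tag{5}$$

Since $pq>0$, we have $c\le ab+pq$. Letting $p$ and $q$ decrease to their lower bounds yields $c\le\overleftrightarrow T_{\cos}(a,b)$ by (4). For $z=x$ we have $a=1$ and $b=c$, so equality holds. ■

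The third weight minimizes the quadratic form for given $p$ and $q$. Geometrically, it removes from $x$ and $y$ their components along $z$, a familiar device in the study of correlations (see, for example, Tao, 2014). The rest of (5) is an elementary proof of the Cauchy–Schwarz inequality for the remaining components. Taking $p$ and $q$ strictly above their bounds covers the degenerate cases $a=1$ and $b=1$ at the same time.

Lemma 3 and the lines above are the entire proof. The earlier routes also have to identify a t-norm and use its residuum, and they need the following steps in addition.

- **The original proof** solves a determinantal equation, determines the sign of the determinant between the roots, and orders the matrix entries to eliminate one root. It then applies the adjunction between t-norm and residuum twice to the resulting transitivity law.
- **The route through angles** shortens the first stage by the argument of Gustafson and Rao (1997) or Castano et al. (2014). It still passes from (2) to the sign of a determinant, from there to transitivity, and from there to (1) by Valverde's argument.
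- **The route through Euclidean distances** uses the pseudo-metric $\sqrt{1-k}$. It needs an inner product realizing $k$, the Cauchy–Schwarz inequality, the triangle inequality and Valverde's argument. It also yields a smaller t-norm than $T_{\cos}$ (compare the two bounds in Schubert, 2021).

The last two routes are already short, so the saving in length over them is modest. What disappears is the chain of intermediate results: the whole representation now takes about as much work as the Cauchy–Schwarz step alone.

Although transitivity was not needed, a change of sign recovers it. This is Theorem 8 of Moser (2006b).

**Corollary 5** *Under the assumptions of Theorem 4, $T_{\cos}(k(x,z),k(z,y))\le k(x,y)$ for all $x,y,z\in\mathcal X$.*

**Proof.** With the weights $p,\,q,\,-pa-qb$, computation (5) becomes $0\le2pq\,(pq-ab+c)$. Hence $c\ge ab-\sqrt{1-a^2}\sqrt{1-b^2}$, and $c\ge0$ by assumption. ■

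## 4. Constructing Kernels from Biimplications

In the opposite direction, Moser (2006b, Theorem 11) obtains kernels from $T_L$ and $T_P$. His proof evaluates two families of $n\times n$ determinants and then cites a closure theorem for kernels. It can be replaced by three classical devices:

- the triangular kernel is the overlap of two intervals (see, for example, Younes, 2024, Section 6.3.3);
- so is the Brownian covariance $\min(s,t)$;
- a power of an inner product is an inner product of tensor powers, as in the usual proof of Schur's product theorem.

**Theorem 6** *Let $\nu:\mathcal X\to[0,1]$ be arbitrary, and let $h(t)=\sum_{m\ge0}c_mt^m$, with all $c_m\ge0$, be a bijection of $[0,1]$. For $T\in\{T_L,T_P\}$, the function*

$$E(x,y)=h\Big(\overleftrightarrow T\big(h^{-1}(\nu(x)),h^{-1}(\nu(y))\big)\Big)$$

*is a kernel.*

**Proof.** For $a\in[0,1]$ define a function $g_a$ on $\mathbb R$ as follows.

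Case $T_L$: put $g_a=\mathbf 1_{[a,a+1]}$.

Case $T_P$: put $g_a=a^{-1}\mathbf 1_{[0,a^2]}$ for $a>0$, and $g_0=\mathbf 1_{[-1,0]}$.

In both cases, (3) shows that $\overleftrightarrow T(a,b)=\int_{\mathbb R}g_ag_b$. Given points $x_i$ and weights $w_i$, put $a_i=h^{-1}(\nu(x_i))$. Expanding $h$ and writing each $m$-th power as an $m$-fold integral gives

$$\sum_{i,j}w_iw_jE(x_i,x_j)=c_0\Big(\sum_iw_i\Big)^2+\sum_{m\ge1}c_m\int_{\mathbb R^m}\Big(\sum_iw_i\prod_{l=1}^m g_{a_i}(t_l)\Big)^2dt\ \ge\ 0.$$

The interchange of sums is valid because $i$ and $j$ range over a finite set and the series for $h$ converges on $[0,1]$. Symmetry of $E$ is clear. ■

## 5. Conclusion

The representation of a kernel by $T_{\cos}$-biimplications follows from positive-semidefiniteness at three points, together with the choice $z=x$. Transitivity is a by-product of the same computation. The constructions from the Łukasiewicz and Product t-norms follow by writing their quadratic forms as integrals of squares. Both theorems are obtained in their original generality.

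## Appendix A.

Readers comparing the proofs with those of Moser (2006b) will meet two slips there. Neither affects the truth of the theorems.

### A.1 An Inequality in the Proof of Theorem 9

That proof asserts $\overleftrightarrow T_{\cos}(k(z,x),k(z,y))\le k(x,y)$ for all $x,y,z$. For three distinct points whose kernel matrix is the identity, the left side is $1$ and the right side is $0$. The inequality is needed for only one $z$, and it holds for $z=x$.

### A.2 A Determinant in the Proof of Theorem 11

In the Łukasiewicz case with $n=2$ and $\delta=\mu_1-\mu_2$, the printed computation gives $\det E^{(2)}=\delta^2$. The correct value is $1-(1-\delta)^2=\delta(2-\delta)$. The difference comes from a sign error in the cofactor expansion.
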